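# On Learning from Drifting Distributions without Time Stamps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a learner in a slowly drifting environment needs to know the order in which its examples arrived, when the target is fixed and the labels suffer only random classification noise. We answer this for every class of binary functions. If the class excludes two kinds of finite set systems, which we call trees and webs, then a learner that ignores the order can attain any desired accuracy under slow enough drift. Otherwise no such learner can guarantee error below 1/2, however small the drift and the noise. Unions of $k$ intervals are of the first kind, and halfplanes are of the second. We also show that minimizing disagreements with the whole history succeeds exactly when the star number is finite.

## 1 Introduction

An on-line learner faces a sequence of trials. In each it sees a point, predicts a binary label, and is then shown a label. In Bartlett's model of drift [Bar92], the examples are independent, and their distribution moves by at most $\gamma$ in total variation distance per trial.

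Barve and Long [BL97] proved two positive results in this model for a class $F$ of finite VC-dimension. The first allows noise, and its algorithm discards all but the latest examples. The second, *solid* learnability, assumes noise-free labels from a fixed target in $F$. It holds for every algorithm that stays consistent with the whole history, so the order of the examples is not needed.

We study the case in between. The target is fixed, and each label is flipped independently with probability $\eta\in(0,1/2)$. An old label is then exactly as reliable as a new one. *Does the learner need to know which examples are recent?*

Call a learner *symmetric* if it sees its past examples only as a multiset. A *tree* is the family of root-to-leaf paths of a complete binary tree. A *web* is a set system resembling a point-line configuration with many points on each line and many lines through each point. Call $F$ *tame* if, at some size, it contains neither. Section 2 gives the definitions. We prove the last two rows of the following table. The first comes from [BL97].

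| Learners | Attain every accuracy under slow enough drift if and only if | Example |
|---|---|---|
| unrestricted | the VC-dimension is finite | halfplanes |
| symmetric | $F$ is tame | unions of $k$ intervals |
| symmetric, with hypotheses in $F$ | the star number is finite | thresholds |

Each example fails the conditions of the rows below it. When one of the last two conditions fails, the learners in that row cannot guarantee any error below $1/2$, for any $\gamma>0$. A finite star number also makes *every* minimizer of disagreements succeed, so it characterizes solid learnability under noise.

Later work on drift has sharpened the rates [Lon99], adapted to unknown drift [MU23], and treated noisy halfspaces efficiently [MCDD26], with learners that know the order of the examples. The two works closest to ours concern pooled data.

Larsen, Pabbaraju and Shetty [LPS26] shuffle an i.i.d. sample with any number of extra, correctly labeled points, and show that every VC class remains learnable. Our proofs also apply to their oblivious adversary. They show that, once all the labels are noisy, exactly the tame classes remain learnable.

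Hanneke and Kpotufe [HK22] show that pooling sources with a common target is optimal under bounded noise, up to logarithmic factors in the amount of data. Those factors are unbounded when learning goes on forever. We determine for which classes an unbounded loss is unavoidable.

The main work lies in showing that tameness suffices. Our learner repeatedly looks for a point where its current guess is wrong. It must do this while revealing little about which point it has been asked to classify. The key step (Lemma 8) is a planting argument, which shows that in a tame class many different queries lead to the same such points. It adapts the second moment proof, by Mossel, Niles-Weed, Sun and Zadik [MNSZ22], of the spread lemma of [ALWZ21]. Lemma 10 adapts a stability argument for perturbed leaders [ALST14]. The star number is due to Hanneke and Yang [HY15], and its use to remove logarithms from error bounds follows Hanneke [Han16].

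For the necessary conditions we hide the recent examples in a long history. We then use the standard second moment method for planted sets, as in [ACHZ08, ABDL10].

## 2 Preliminaries

### 2.1 Definitions

Fix a countable set $X$, a nonempty class $F$ of functions from $X$ to $\{0,1\}$, and a known noise rate $\eta\in(0,1/2)$.

A sequence $D_1,D_2,\dots$ of distributions on $X$ is *$\gamma$-admissible* if $d_{TV}(D_t,D_{t+1})\le\gamma$ for all $t$. The points $x_t\sim D_t$ are independent. For a target $f\in F$, the label $y_t$ is $f(x_t)$, flipped independently with probability $\eta$.

A *strategy* maps the first $t-1$ examples to a hypothesis $h_t:X\to\{0,1\}$. It *$(\epsilon,\gamma)$-tracks* $F$ if there is a $t_0$ such that
$$\Pr(h_t(x_t)\ne f(x_t))\le\epsilon$$
for all $t\ge t_0$, all $f\in F$ and all $\gamma$-admissible sequences. A strategy is

- *symmetric* if permuting the examples does not change $h_t$;
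- *proper* if always $h_t\in F$;
- a *minimizer* if $h_t$ is a member of $F$ with the fewest disagreements with all past examples.

Let $\mathcal H$ be a family of subsets of a finite set $V$. We say that $F$ *contains* $\mathcal H$ if there are maps $\phi:V\to X$ and $b:V\to\{0,1\}$ such that every member of $\mathcal H$ equals $\{v:f(\phi(v))\ne b(v)\}$ for some $f\in F$. In that case $F$ also contains the family of traces of $\mathcal H$ on any subset of $V$. We use three kinds of families.

- An *$\ell$-star* consists of the empty set and $\ell$ singletons.
- An *$\ell$-tree* consists of the vertex sets of the root-to-leaf paths in a complete binary tree with $\ell$ levels.
- An *$\ell$-web* is a family of $\ell$-element sets from which a random member $H$ can be drawn so that
$$\Pr(u,v\in H)\le \Pr(u\in H)/\ell\qquad\text{for all }u\ne v.$$

For example, a nonempty family of $\ell$-sets is an $\ell$-web if any two of them share at most one point and every point lies in at least $\ell$ of them.

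The *star number* of $F$ is the supremum of the $\ell$ for which $F$ contains an $\ell$-star. The class $F$ is *tame* if, for some $\ell\ge2$, it contains no $\ell$-tree and no $\ell$-web.

For finitely valued random variables $U$ and $W$, let $p(U\mid W)$ be the conditional probability of the realized value of $U$ given the realized value of $W$. This is a random variable, and Jensen's inequality gives
$$\mathbf E\,p(U\mid W)\le\mathbf E\,p(U\mid W,W').\tag{1}$$
We call $U$ *$\beta$-diffuse given $W$* if $\Pr(p(U\mid W)>\beta)\le\beta$.

A *$\lambda$-observation* of a binary function on a finite set reads each point independently with probability $\lambda$. It reports the points read, each with an independently noisy label. We identify sets with their indicator functions.

### 2.2 Tools

**Lemma 1 ([Sau72])** *A family of VC-dimension at most $d$ has at most $(k+1)^d$ traces on $k$ points.*

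The next lemma combines symmetrization with Dudley's entropy bound.

**Lemma 2 (see [VW96, Sections 2.2, 2.3, 2.6])** *There is an absolute constant $C$ with the following property. If $\mathcal H$ is a family on a finite set, of VC-dimension at most $d$ where $d\ge1$, and the $\xi_u$ are independent with mean zero, then*
$$\mathbf E\max_{H\in\mathcal H}\sum_{u\in H}\xi_u\le C\Big(d\sum_u\mathbf E\,\xi_u^2\Big)^{1/2}.$$

Markov's inequality, applied to the square root of the likelihood ratio, gives the following.

**Lemma 3** *Define $c_0>0$ by $e^{-c_0}=1-\lambda+2\lambda\sqrt{\eta(1-\eta)}$. If $|Q\triangle Q'|=r$, then $Q'$ fits a $\lambda$-observation of $Q$ at least as well as $Q$ does with probability at most $e^{-c_0r}$.*

We also use two facts from Ramsey theory. Every two-coloring of the pairs of $4^\ell$ points has a monochromatic set of size $\ell$. Every tournament on $2^L$ vertices has a transitive subtournament on $L$ vertices.

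## 3 Sufficient Conditions

This section proves the two positive results.

**Theorem 4** *If $F$ is tame, then for every $\epsilon>0$ there are $\gamma>0$ and a symmetric strategy that $(\epsilon,\gamma)$-tracks $F$.*

**Theorem 5** *If $F$ has finite star number, then for every $\epsilon>0$ there is $\gamma>0$ such that every minimizer $(\epsilon,\gamma)$-tracks $F$.*

A symmetric learner cannot tell which $m$ points are the latest, so we make it accurate on every set of $m$ points.

### 3.1 Denoising on Every Subset

Until the proof of Theorem 5, assume that $F$ contains no $\ell$-tree and no $\ell$-web. Every family contained in $F$ then has VC-dimension at most $d=2^\ell$, since a shattered set of that size carries an $\ell$-tree. Constants may depend on $\ell$ and $\eta$, but never on the size of a ground set. All random variables take finitely many values.

**Theorem 6** *For every $\epsilon>0$ there is an $m$ with the following property. For every finite set $S$ and map $\phi:S\to X$, there is a randomized rule that guesses $f(\phi(x))$ from $x\in S$ and one noisy label for each other element of $S$. For every $f\in F$ and every $T\subseteq S$ of size $m$, its probability of error, averaged over $x\in T$, is at most $\epsilon$.*

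We first put tameness into a usable form. In a random member of bounded size, some point must help to guess another.

**Lemma 7** *There are $L$ and $\kappa>0$ such that the following holds. Let $z_1,\dots,z_L$ be random distinct points, and suppose that $F$ contains the family of possible values of $\{z_1,\dots,z_L\}$. Then $\sum_{i<j}\mathbf E\,p(z_j\mid z_i)\ge\kappa$.*

**Proof:** Put
$$L=4^\ell,\quad \alpha=\frac1{4L^24^L},\quad \theta_0=1,\quad \theta_{a+1}=\frac{\alpha\,\theta_a^\ell}{\ell^32^{\ell+1}},\quad \kappa=\frac{\theta_{L^2}}2.$$
Suppose that the sum is less than $\kappa$. With probability at least $1/2$, we have $p(z_j\mid z_i)\le\theta_{L^2}$ for all $i<j$.

For each such outcome, some interval $(\theta_{a+1},\theta_a]$ with $a<L^2$ contains none of the reverse probabilities $p(z_i\mid z_j)$, $i<j$. By Ramsey's theorem there is a set $I$ of $\ell$ indices whose reverse probabilities are either all at most $\theta_{a+1}$ or all greater than $\theta_a$. A uniformly random subset $V'$ of the ground set meets $\{z_1,\dots,z_L\}$ in exactly $\{z_i:i\in I\}$ with probability $2^{-L}$.

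By averaging, we can fix $a$, $I$, the alternative and $V'$ so that all of this happens on an event of probability at least $\alpha$. Renumber $I$ as $1,\dots,\ell$, keeping its order. Let $\mu$ be the unnormalized law of $(z_1,\dots,z_\ell)$ on that event. The tuples in its support are traces on $V'$, so they form a family contained in $F$. Below, $\Pr$ refers to the original law.

*Case 1: the reverse probabilities are at most $\theta_{a+1}$.* Let $w(u)=\sum_{i\le\ell}\Pr(z_i=u)$, so that $\sum_uw(u)=\ell$. For $u\ne v$, the tuples containing both points have mass at most $\ell\theta_{a+1}w(u)$.

While the tuples through some $u$ have positive mass less than $\alpha w(u)/(2\ell)$, delete them. At most $\alpha/2$ is deleted in total. In what remains, the conditional probability of containing $v$, given that $u$ is contained, is at most $2\ell^2\theta_{a+1}/\alpha\le1/\ell$. This is an $\ell$-web, a contradiction.

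*Case 2: the reverse probabilities exceed $\theta_a$.* For each $j$ and $u$, at most $\theta_a^{-\ell}$ prefixes of length $j$ end in $u$. While such a prefix has positive mass less than $\alpha\theta_a^\ell\Pr(z_j=u)/(2\ell)$, delete the tuples extending it. Again at most $\alpha/2$ is deleted.

Each one-point extension of such a prefix has mass at most $\theta_{a+1}\Pr(z_j=u)$. So every surviving prefix of length $1\le j<\ell$ has at least $2^\ell$ surviving extensions. Starting from one surviving first point, we can greedily choose two extensions of each prefix so that all $2^\ell-1$ chosen points are distinct. This gives an $\ell$-tree, a contradiction. □

Next we pass to members of arbitrary size. Think of $Q$ as the set of errors of a current guess, and of $x$ as the query. Each $x$ will order the ground set $B$. We write $B_x(k)$ for the first $k$ points of that order (all of $B$ if $k\ge|B|$), and put $Q_x(k)=Q\cap B_x(k)$.

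Noisy labels expose $Q_x(k)$ when it has many more than $\ln k$ points. The lemma says that the parts exposed to independent queries often nearly overlap.

**Lemma 8** *For all $A>0$ and $\beta\in(0,1)$ there is $c>0$ such that the following holds for all $n_0$ sufficiently large in terms of $A$ and $\beta$. Let $Q$ be a random member of a family on $B$ contained in $F$, and let $x$ be jointly distributed with $Q$. There are orders of $B$, one for each value of $x$ and starting with $x$ when $x\in B$, that have the following property.*

*Let $\omega$ be a random variable that determines $Q$. Let $E$ be an event determined by random variables $(\omega,x,n,z)$, with $\Pr(E)\ge\beta$, on which $n\ge n_0$ is an integer and*
$$z\in Q_x(n),\qquad |Q_x(k)|\le A\ln k\quad\text{for all }k>n.\tag{2}$$
*Draw two copies $(x_i,n_i,z_i)$ independently given $\omega$. Then with probability at least $c$, both satisfy $E$ and*
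$$z_2\in Q_{x_1}(n_1^{10}),\qquad z_1\in Q_{x_2}(n_2^{10}).\tag{3}$$

**Proof:** Define $q\in(0,1)$ by $(1-q)^A=e^{-1/4}$, and assume $n_0\ge2$.

*The orders.* Given $x$, let $u_1=x$ if $x\in B$, and let $u_1$ be arbitrary otherwise. For $k\ge2$, choose $u_k$ among the remaining points to maximize
$$r_k=\mathbf E\big[(1-q)^{|Q_x(k-1)|}\,\mathbf 1\{u_k\in Q\}\mid x\big].$$
The greedy choice makes $r_2\ge r_3\ge\cdots$. Also $\sum_kr_k\le\sum_{i\ge0}(1-q)^i=1/q$. Hence $r_k\le2/(qk)$, and for $k\ge2$,
$$\Pr\big(u_k\in Q,\ |Q_x(k)|\le A\ln k\mid x\big)\le(2/q)\,k^{-3/4}.\tag{4}$$

*Many copies.* Take $L,\kappa$ from Lemma 7, and put $M=2^L$ and $c=\beta^M/M^2$. Suppose that the conclusion fails, and draw $M$ copies independently given $\omega$. By Jensen's inequality and a union bound, with probability at least $\beta^M/2$ all satisfy $E$ and no pair satisfies (3).

Orient each pair according to a failing half of (3), and pass to a transitive subtournament. By exchangeability, the following event $\Gamma$ has probability at least $\alpha=\beta^M/(2M^L)$: the first $L$ copies satisfy $E$, and
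$$z_j\notin B_{x_i}(n_i^{10})\qquad\text{for all }i<j\le L.$$
On $\Gamma$, the points $z_1,\dots,z_L$ are distinct. Let $\xi$ range over the values of $(Q,(x_i,n_i,z_i)_{i\le L})$ that occur on $\Gamma$, and write $\mu(\xi)=\Pr(\xi,\Gamma)$.

*Planting.* On $\Gamma$, form a set $V$ by taking $z_1,\dots,z_L$ and adding each point of $B\setminus Q$ independently with probability $q$. Then
$$Q\cap V=\{z_1,\dots,z_L\}.$$
We will show that $z_j$ is hard to guess from $z_i$ even when $V$ is known.

Let $\pi$ be the law of a subset of $B$ that includes each point independently with probability $q$. Given $\xi$, the law of $V$ is $\Lambda_\xi\pi$, where
$$\Lambda_\xi(V)=\prod_{u\in\{z_1,\dots,z_L\}}\frac{\mathbf 1\{u\in V\}}q\prod_{u\in Q\setminus\{z_1,\dots,z_L\}}\frac{\mathbf 1\{u\notin V\}}{1-q}.$$
Under $\pi$ the factors are independent with mean one. So if $\xi'$ has first component $Q'$, then
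$$\mathbf E_\pi\Lambda_\xi\Lambda_{\xi'}\le q^{-L}(1-q)^{-|Q\cap Q'|}.\tag{5}$$

Fix $i<j$ and write $o=(x_i,n_i,z_i)$. Let $\mu_V$ be the measure $\mu(\xi)\Lambda_\xi(V)$. The expectation of $p(z_j\mid o,V)$, with everything conditioned on $\Gamma$, equals $1/\Pr(\Gamma)$ times
$$\sum_V\pi(V)\sum_\xi\mu_V(\xi)\,\frac{\mu_V(o,z_j)}{\mu_V(o)}.\tag{6}$$

Put $\tau(o)=\Pr(x=x_i)\,n_i^{-3}$. Given $x_i$ and $n_i$, there are at most $n_i$ values of $z_i$. The terms of (6) with $\mu_V(o)<\tau(o)$ therefore total at most $\sum_o\tau(o)\le2/n_0$. By (5), the other terms total at most
$$q^{-L}\sum_\xi\frac{\mu(\xi)}{\tau(o)}\sum_{\xi':\ o'=o,\ z_j'=z_j}\mu(\xi')\,(1-q)^{-|Q\cap Q'|}.\tag{7}$$

Fix $\xi$. Group the $\xi'$ by the last point $u_k$ of $Q\cap Q'$ in the order of $x_i$. Since $z_j\in Q\cap Q'$, we have $k>n_i^{10}$. By (2), each of $Q$ and $Q'$ has at most $A\ln k$ points in $B_{x_i}(k)$. In particular $(1-q)^{-|Q\cap Q'|}\le k^{1/4}$. By (4), the inner sum of (7) is at most
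$$\frac2q\Pr(x=x_i)\sum_{k>n_i^{10}:\ u_k\in Q}k^{-1/2}.$$
If such a $u_k$ is the $r$th point of $Q$, then $r\le A\ln k$, so
$$k^{-1/2}=k^{-2/5}k^{-1/10}\le n_i^{-4}e^{-r/(10A)}.$$
The sum over $k$ is thus at most $10An_i^{-4}$, and (7) is at most $20Aq^{-L-1}/n_0$.

Now use (1) and sum over the pairs. Conditioned on $\Gamma$,
$$\sum_{i<j}\mathbf E\,p(z_j\mid z_i,V)\le\frac{L^2(2+20Aq^{-L-1})}{\alpha n_0}.$$
For large $n_0$ this is less than $\kappa$. Conditioning on a suitable value of $V$ contradicts Lemma 7, because the sets $Q\cap V$ form a family contained in $F$. □

We can now find an error of the current guess without giving away the query.

**Lemma 9** *For all $\lambda,\beta\in(0,1)$, the following holds for all $\Delta>0$ sufficiently small in terms of $\lambda$ and $\beta$. Let $f$ be a random variable that determines a member $Q$ of a family on $B$ contained in $F$. Let $x$ be $\Delta$-diffuse given $f$. Let $Y$ be a $\lambda$-observation of $Q$, made with fresh randomness. From $x$ and $Y$ one can generate $z\in B\cup\{*\}$ such that*

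*(a) $\Pr(x\in Q,\ z\notin Q)\le4\beta$, and*

*(b) $x$ is $5\beta$-diffuse given $(f,Y,z)$.*

**Proof:** Put $a=(2d+2)/c_0$ and $A=a/\beta$. Apply Lemma 8 with $2A$ and $\beta$ to obtain $c$, an integer $n_0\ge2/\beta$, and the orders. Assume that
$$\Delta<\min\{\beta^2,\ cn_0^{-10},\ c\beta/40\}.$$
Put $\omega=(f,Y)$, so that $p(x\mid\omega)=p(x\mid f)$.

For $k\ge n_0$, let $\hat Q_k$ be a trace of the family on $B_x(k)$ that best fits $Y$, with ties broken in a fixed way. By Lemmas 1 and 3,
$$|\hat Q_k\triangle Q_x(k)|\le a\ln k\qquad\text{for all }k\ge n_0,\tag{8}$$
except with probability $\sum_{k\ge n_0}k^{2d}k^{-2d-2}\le\beta$.

Let $n$ be the largest $k\ge n_0$ with $|\hat Q_k|\ge A\ln k$, and draw $z$ uniformly from $\hat Q_n$. If there is no such $k$, put $n=n_0$ and $z=*$. Under (8), we have $|Q_x(k)|\le2A\ln k$ for all $k>n$.

Call an outcome *regular* if (8) holds, $p(x\mid\omega)\le\Delta$, and $z\in Q\cup\{*\}$. Irregular outcomes have probability at most $\beta+\Delta+a/A\le3\beta$.

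(a) Let $E$ be the event that the outcome is regular, $z=*$ and $x\in Q$. Suppose that $\Pr(E)\ge\beta$. Lemma 8 applies with $x$ itself in the role of $z$. So with probability at least $c$, the point $x_2$ lies in $B_{x_1}(n_0^{10})$ and has conditional probability at most $\Delta$ given $\omega$. This event has probability at most $n_0^{10}\Delta<c$, a contradiction. Hence $\Pr(E)<\beta$, and (a) follows.

(b) Let $E$ be the event that the outcome is regular, $z\ne*$ and $p(x\mid\omega,z)>\beta$. Suppose that $\Pr(E)\ge\beta$. By Lemma 8 and symmetry, with probability at least $c/2$ both copies satisfy $E$, $n_1\le n_2$, and $z_2\in Q_{x_1}(n_1^{10})$.

To bound this probability from above, fix $\omega$ and the first copy. There are at most $20A\ln n_1$ choices of $z_2$. For each, $E$ allows at most $1/\beta$ values of $x_2$. Each allowed pair $(x_2,z_2)$ has conditional probability at most $\Delta/(A\ln n_1)$, because $n_2\ge n_1$. Thus $c/2\le20\Delta/\beta$, a contradiction. Hence $\Pr(E)<\beta$.

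Finally, consider regular outcomes with $z=*$ and $p(x\mid\omega,z)>\beta$. They satisfy $\Pr(z=*\mid\omega)<\Delta/\beta<\beta$, so their total probability is at most $\beta$. This proves (b). □

The last ingredient is that a posterior which does not know the query is usually confident at the query. It may still be confidently wrong.

**Lemma 10** *For each $\lambda\in(0,1)$ there is $C'$ such that the following holds. Let $f$ be a random member of a family on $B$ contained in $F$, and let $x$ be $\Delta$-diffuse given $f$, where $\Delta\le1$. Let $Y$ be a fresh $\lambda$-observation of $f$, and put $\rho_u=\Pr(f(u)=1\mid Y)$. Then for $\delta\in(0,1/2)$,*
$$\Pr(x\in B,\ \delta<\rho_x<1-\delta)\le C'\sqrt\Delta/\delta.$$

**Proof:** Condition on the true value of $f$, keeping $\rho_u$ the same function of $Y$. Let $w_u=\Pr(x=u\mid f)$ if this is at most $\Delta$, and let $w_u=0$ otherwise. Let $\xi_u$ be the centered indicator that $u$ is read with label 1. Its variance is at least $\lambda\eta^2$.

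Put $s=\ln((1-\eta)/\eta)$, and fix $Y$ outside $u$. The log-odds of $\rho_u$ equal $v-s$, $v$ or $v+s$, for some $v$, according as $u$ is read with label 0, unread, or read with label 1. The derivative of a probability $\rho$ with respect to its log-odds is $\rho(1-\rho)$, which varies by a factor of at most $e^{2s}$ over this range. Therefore
$$\mathbf E\,\xi_u\rho_u\ge\lambda\eta^2se^{-2s}\,\mathbf E\,\rho_u(1-\rho_u).$$
If $v$ is infinite, both sides vanish.

The vector $(\rho_u)$ is a convex combination of members of the family, and $\sum_uw_u^2\le\Delta$. So Lemma 2 gives $\mathbf E\sum_uw_u\xi_u\rho_u\le C\sqrt{d\Delta}$. It follows that $\mathbf E\sum_uw_u\rho_u(1-\rho_u)=O(\sqrt\Delta)$.

On the event in question, $\rho_x(1-\rho_x)\ge\delta/2$. Apply Markov's inequality, average over $f$, and add $\Delta$ for the weights that were set to zero. □

**Proof (of Theorem 6):** Regard the members of $F$ as functions on $S$, and assume $\epsilon<1$. The game between the rule and the pair $(f,T)$ is finite. By the minimax theorem, it suffices to find a rule for each known distribution of $(f,T)$, with $x$ uniform in $T$. Then $p(x\mid f)\le1/m$. We will obtain error $3\epsilon$, which suffices after rescaling. Put
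$$R=\lceil4^{\ell+1}/\epsilon\rceil,\quad\lambda=\frac\epsilon{2R},\quad\alpha=\epsilon2^{-R-3},\quad\delta=\alpha^{2^\ell}4^{-\ell-1}.$$

*The procedure.* For now, suppose that $x$ also has a noisy label. We build a transcript, which does not record $x$. Initially all points of $S$ are active and the transcript $Z_0$ is empty. Round $s=1,\dots,R$ has three steps.

1. Make a $\lambda$-observation of the active points, and deactivate those read. Let $W_s$ consist of $Z_{s-1}$ and this observation.
2. Let $b_s(u)$ be a most likely value of $f(u)$ given $W_s$. Deactivate every $u$ with $\Pr(f(u)\ne b_s(u)\mid W_s)>\delta$. Let $B_s$ be the set of active points, and let $Q_s=\{u\in B_s:f(u)\ne b_s(u)\}$.
3. Make a $\lambda$-observation on $B_s$, and deactivate the points read. Comparing it with $b_s$ gives an observation of $Q_s$. Generate $z_s$ by Lemma 9, applied to the conditional law given $W_s$. If the diffuseness hypothesis fails for this law, put $z_s=*$. Let $Z_s$ consist of $W_s$, this observation and $z_s$.

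No label is read twice, so each observation is fresh. Note that $B_1\supseteq B_2\supseteq\cdots$.

*The parameters.* Choose them backwards, starting from $\Delta_R=1$. In round $s$, use $\beta=\min\{\Delta_s,\epsilon\}/10$. Take $\Delta\le\beta$ small enough for Lemma 9 and such that $\Delta+C'\sqrt\Delta/\delta\le\epsilon/R$. Put $\Delta_{s-1}=\Delta^2$. Finally put $m=\lceil1/\Delta_0\rceil$.

Assume inductively that $x$ is $\Delta_{s-1}$-diffuse given $(f,Z_{s-1})$. By freshness, the same holds given $(f,W_s)$. By Markov's inequality, under the conditional law given $Z_{s-1}$, the query is $\Delta$-diffuse given $f$, except for transcripts of total probability at most $\Delta$. The same is true with $W_s$ in place of $Z_{s-1}$.

By Lemma 10, step 2 deactivates $x$ with probability at most $\epsilon/R$. By Lemma 9,
$$\Pr(x\in Q_s,\ z_s\notin Q_s)\le5\beta\le\epsilon/2,\tag{9}$$
and $x$ is $6\beta$-diffuse given $(f,Z_s)$. Since $6\beta\le\Delta_s$, the induction continues.

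*The rule.* Suppose that $\Pr(x\in Q_s)\le\epsilon$ for some $s$. Run the procedure and guess $b_s(x)$, except that if it asks for the label of $x$, stop and guess 0. The point $x$ is read with probability at most $2R\lambda=\epsilon$. It is deactivated in some step 2 with probability at most $\epsilon$. So the error is at most $3\epsilon$.

*Such a round exists.* Suppose not. By (9), $\Pr(z_s\in Q_s)\ge\epsilon/2$ for every $s$. So with probability at least $\epsilon/4$, at least $\epsilon R/4\ge4^\ell$ rounds have $z_s\in Q_s$.

Color a pair $r<s$ of these rounds by whether $b_r(z_s)=b_s(z_s)$. By Ramsey's theorem and averaging, there are fixed rounds $s_1<\dots<s_\ell$ and a fixed color for which the following event $\Gamma$ has probability at least $\alpha$: every $z_{s_j}$ lies in $Q_{s_j}$, and all pairs of these rounds have that color.

Now sample transcripts on a binary tree of depth $\ell$. The root, at depth 0, carries a sample of $W_{s_1}$. A vertex at depth $j<\ell$ carries a value of $W_{s_{j+1}}$. A leaf $w$ carries a complete outcome, including a target $f_w$. The two children of a vertex are drawn independently from the conditional law given their parent. By Jensen's inequality and induction from the leaves, all leaves lie in $\Gamma$ with probability at least $\alpha^{2^\ell}$.

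A vertex $v$ at depth $j\ge1$ determines $z_{s_j}$, which we call $z_v$. Let $w$ be a leaf outside the subtree of $v$. Their last common ancestor carries $W_{s_i}$ for some $i\le j$. Given that transcript, $f_w$ and $z_v$ are independent, and $z_v\in B_{s_i}\cup\{*\}$. By step 2,
$$\Pr\big(z_v\ne*,\ f_w(z_v)\ne b_{s_i}(z_v)\big)\le\delta.$$
There are at most $2\cdot4^\ell$ pairs $(v,w)$. So in some outcome all leaves lie in $\Gamma$ and none of these exceptions occurs.

In that outcome, compare $f_w(z_v)$ with the value $b_{s_j}(z_v)$ determined at $v$. They differ for leaves in the subtree of $v$. They agree for leaves in the subtree of the sibling of $v$. For the remaining leaves they always agree or always differ, according to the color.

If they always agree, $z_v$ separates the leaves in the subtree of $v$ from all other leaves. If they always differ, it does so for the sibling of $v$. Either way, every vertex other than the root has a point that separates its leaves from the rest. The subtree at a child of the root then gives an $\ell$-tree contained in $F$, a contradiction. □

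We return to drifting distributions. Both proofs use Bartlett's comparison of the latest examples with an i.i.d. sample [Bar92].

**Proof (of Theorem 4):** Take $m$ from Theorem 6, put $\gamma=\epsilon/m^2$, and fix a linear order on $X$. In trial $t$, sort $x_1,\dots,x_t$, breaking ties uniformly at random. This gives a map $\phi:\{1,\dots,t\}\to X$. Apply the rule for $\phi$ at the position of $x_t$. The law of the guess does not depend on the order of the past examples.

Let $t\ge m$. Replacing each of $D_{t-m+1},\dots,D_{t-1}$ by $D_t$ changes the joint law by at most $m^2\gamma=\epsilon$ in total variation. After this replacement, the last $m$ points are exchangeable. Given $\phi$ and the set $T$ of their positions, the position of $x_t$ is therefore uniform in $T$. The noise is independent of all this. So the error in the original process is at most $2\epsilon$.

Predicting the more likely guess gives a deterministic symmetric strategy and at most doubles the error. Rescale $\epsilon$. □

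**Proof (of Theorem 5):** Let $s$ be the star number, which also bounds the VC-dimension. Fix $x_1,\dots,x_{t-1}$, and consider those sets $\{i:g(x_i)\ne f(x_i)\}$, $g\in F$, that have size at most $r$.

In a minimal subfamily with the same union, every set has a private point. These points carry a star, so the union has at most $sr$ points. By Lemma 1 there are at most $(sr+1)^s$ such sets. By Lemma 3 with $\lambda=1$, a minimizer differs from $f$ on more than $k$ past points with probability at most
$$\sum_{r>k}(sr+1)^se^{-c_0r}.$$
Choose $k$, independent of $t$, to make this at most $\epsilon$.

By uniform convergence [VC71], there is $m\ge k/\epsilon$ such that $m$ independent points from any distribution $D$ estimate every $D(g\ne f)$, $g\in F$, to within $\epsilon$ with probability $1-\epsilon$. For $\gamma=\epsilon/m^2$ and $t>m$, the last $m$ past points do this for $D_t$ with probability $1-2\epsilon$. So $D_t(h_t\ne f)\le2\epsilon$ with probability at least $1-3\epsilon$. Rescale $\epsilon$. □

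## 4 Necessary Conditions

The environment will sample a tree, a web or a star uniformly for a long time, and then drift to a distribution on a small part of it. A symmetric learner cannot pick out the few examples from the final phase. In the rest of the history, noise makes many wrong members of the family look as plausible as the target.

Suppose that $F$ contains a family $\mathcal H$ on $V$, by means of $\phi$ and $b$. A *$\nu$-sample* of $H\in\mathcal H$ gives each $v\in V$, independently, a Poisson number of noisy labels with mean $\nu$. A symmetric strategy can be run on it by turning each pair $(v,y)$ into $(\phi(v),y\oplus b(v))$. Its hypothesis $h$ gives an estimate $\hat H=\{v:h(\phi(v))\ne b(v)\}$.

**Lemma 11** *Suppose that a symmetric strategy $(\epsilon,\gamma)$-tracks $F$, where $\gamma>0$, and let $\epsilon'>\epsilon$. There is $K$ such that, for every family $\mathcal H$ contained in $F$, every $H\in\mathcal H$, every $\nu$, and every distribution $D$ on $V$ with atoms at most $\nu/K$, the estimate from a $\nu$-sample satisfies*
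$$\mathbf E\,D(\hat H\triangle H)\le\epsilon'.$$

**Proof:** The existence of $D$ forces $\nu|V|\ge K$. So the uniform distribution $U$ on $V$ also has atoms at most $\nu/K$.

Let $N$ be Poisson with mean $\nu|V|$, and let $M=\lceil1/\gamma\rceil$. Use $U$ for $N$ trials, then move linearly to $D$ in $M$ steps and stay there. For each $N$, the image of this sequence under $\phi$ is $\gamma$-admissible. The error in trial $N+M$ is thus at most $\epsilon+\Pr(N<t_0)$.

The unordered history in that trial is a $\nu$-sample together with $M-1$ independent extra examples. Each extra point has a distribution with atoms at most $\nu/K$. So the $\nu$-sample splits into a $\mathrm{Poisson}(K)$ number of examples with the same law as this extra example, and an independent remainder. Adding the extra example therefore changes the law by at most
$$d_{TV}(\mathrm{Poisson}(K),\mathrm{Poisson}(K)+1)=\tfrac12\,\mathbf E\,|\mathrm{Poisson}(K)/K-1|\le K^{-1/2}.$$
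Hence $\mathbf E\,D(\hat H\triangle H)\le\epsilon+\Pr(N<t_0)+M/\sqrt K$. This is at most $\epsilon'$ for large $K$. □

Put $\chi=(1-2\eta)^2/(\eta(1-\eta))$. For a $\nu$-sample of a fixed set $H_0\subseteq V$, let $L_v$ be the likelihood ratio for reversing the true label of $v$. The $L_v$ are independent with mean one. The ratio for a single noisy label has second moment $1+\chi$, so $\mathbf E\,L_v^2=e^{\chi\nu}$.

**Lemma 12** *Let $H,H'$ be i.i.d. random sets, and put $J=|(H\triangle H_0)\cap(H'\triangle H_0)|$. If $J\le\ell$ and $\mathbf E\,J\le2$, then the laws of $(K/\ell)$-samples of $H$ and of $H_0$ are within total variation distance $\sqrt{2e^{\chi K}/\ell}$.*

**Proof:** The likelihood ratio is the average over $H$ of $\prod_{v\in H\triangle H_0}L_v$. Its variance is $\mathbf E\,e^{\chi KJ/\ell}-1$. By convexity, this is at most $e^{\chi K}\,\mathbf E\,J/\ell$. Apply the Cauchy–Schwarz inequality. □

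**Theorem 13** *If $F$ is not tame, then no symmetric strategy $(\epsilon,\gamma)$-tracks $F$ for any $\epsilon<1/2$ and $\gamma>0$.*

**Proof:** Suppose that one does, and take $K$ from Lemma 11 for some $\epsilon'\in(\epsilon,1/2)$. For every $\ell\ge2$, the class contains an $\ell$-tree or an $\ell$-web. In each case we define a random member $H$, a random distribution $D$ with atoms at most $1/\ell$, a point $x\sim D$, and a fair bit $\sigma$ independent of $x$. The learner receives a $(K/\ell)$-sample of $H$.

*Trees.* Let $H$ be a uniformly random path. Let $D$ be uniform on the $2(\ell-1)$ children of its non-leaf vertices, and put $\sigma=\mathbf 1\{x\in H\}$. Given $x$, the path is uniform among those through the parent of $x$, so $\sigma$ is fair.

Let $H_0$ be the path from the root to that parent. Given $(x,\sigma)$, two independent copies of $H$ satisfy $\Pr(J\ge j)\le2^{1-j}$ for $j\ge1$. So $\mathbf E\,J\le2$.

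*Webs.* Draw $G,G'$ independently from the distribution of the web, and draw $\sigma$ independently. Let $D$ be uniform on $G$. Put $H=G$ if $\sigma=1$ and $H=G'$ if $\sigma=0$. Let $H_0=\emptyset$. For every $u$,
$$(\ell-1)\Pr(u\in G)=\sum_{v\ne u}\Pr(u,v\in G)\le\frac1\ell\sum_v\Pr(v\in G)=1.$$
Hence $\mathbf 1\{x\in H\}=\sigma$ except with probability at most $1/(\ell-1)$. Given $(x,\sigma)$, we have $\mathbf E\,J=\sum_u\Pr(u\in H\mid x,\sigma)^2$. This is at most $1+(\ell-1)/\ell$ if $\sigma=1$, and at most $\ell/(\ell-1)$ if $\sigma=0$. Both bounds are at most 2.

In either case, Lemma 12 shows that the law of the sample given $(x,\sigma)$ is close to a law that depends only on $x$. Under that law, any guess of $\sigma$ is wrong with probability $1/2$. Together with Lemma 11, this gives
$$\epsilon'\ \ge\ \Pr(x\in\hat H\triangle H)\ \ge\ \frac12-\sqrt{\frac{2e^{\chi K}}\ell}-\frac1{\ell-1},$$
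which is false for large $\ell$. □

**Theorem 14** *If $F$ has infinite star number, then no proper symmetric strategy $(\epsilon,\gamma)$-tracks $F$ for any $\epsilon<1/2$ and $\gamma>0$. In particular, no minimizer with symmetric tie-breaking does.*

**Proof:** Suppose that one does. By Theorem 13, $F$ is tame, so the families it contains have VC-dimension at most some $d$. Take $K$ from Lemma 11 for some $\epsilon'\in(\epsilon,1/2)$. Use $K$-samples on an $\ell$-star, and take expectations under $H_0=\emptyset$.

Apply Lemma 11 with $D$ concentrated at $v$, first to the target $\emptyset$ and then to $\{v\}$. This gives
$$\mathbf E\,\mathbf 1\{v\in\hat H\}\le\epsilon',\qquad\mathbf E\,L_v\mathbf 1\{v\in\hat H\}\ge1-\epsilon'.$$
Since the strategy is proper, $\hat H$ ranges over a family contained in $F$. By Lemma 2,
$$(1-2\epsilon')\ell\le\mathbf E\sum_{v\in\hat H}(L_v-1)\le C\sqrt{d\,\ell\,e^{\chi K}},$$
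which is false for large $\ell$. □

It remains to place the examples. Thresholds on $\mathbb Q$ have star number 2.

**Corollary 15** *For each $k\ge1$, unions of at most $k$ intervals in $\mathbb Q$ are tame and have infinite star number. Halfplanes, axis-parallel rectangles and lines in $\mathbb Q^2$ are not tame.*

**Proof:** Short disjoint intervals give arbitrarily large stars. For unions of $k$ intervals, sort the points and guess the majority label of the $r$ predecessors of the query. At all but $(2k+1)r$ positions, these predecessors exist and have the same true label as the query. For large $r$ and $m$, this gives the conclusion of Theorem 6, and hence that of Theorem 4. By Theorem 13 the class is tame.

Next, represent the vertices of a binary tree by nested rational intervals $[a,b]$, with siblings disjoint. A path consists of the intervals containing some number $w$. The condition $a\le w\le b$ defines a rectangle on the finite set of points $(a,b)$. Written as $w^2-(a+b)w+ab\le0$, it defines a halfplane on the points $(a+b,ab)$. So both classes contain all trees.

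Finally, the axis-parallel lines of the grid $\{1,\dots,\ell\}^\ell$ form an $\ell$-web. A generic rational projection realizes them by lines in the plane. □

Neither obstruction can be dropped. Lines have Littlestone dimension 2, while an $\ell$-tree has Littlestone dimension $\ell-1$, so lines contain no 4-tree. The disjoint union of all finite trees has VC-dimension 1, while a 4-web shatters two points, so that class contains no 4-web.

## 5 Conclusion

Without noise, a learner facing a fixed target and a drifting distribution can ignore the order of its examples whenever the VC-dimension is finite. With any random classification noise, it can do so exactly when the class is tame. It can do so by minimizing disagreements exactly when the star number is finite. Neither condition depends on the noise rate.

Our results decide what is possible, and we have not found the best rates. The strategy of Theorem 4 is not efficient, and the drift it tolerates is extremely small as a function of $\ell$ and $\epsilon$. We do not know whether every tame class tolerates a drift rate polynomial in $\epsilon$. We also do not know whether tameness suffices when the noise rate varies from point to point in an unknown way.
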